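# How Small Can Approximate Pareto Frontiers Be? Tight Bounds for Submodular Utility and Diameter Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate Pareto frontier offers a decision maker a menu of tradeoffs, and a short menu is more useful than a long one. For a monotone submodular utility and the diameter cost in an $n$-point metric, Vombatkere and Terzi compute a $(1,2)$-approximate frontier with $O(n^2)$ solutions. We determine how far this size can be reduced.

A $(1,2)$-approximate frontier with $n$ solutions always exists. However, the smallest size that can be guaranteed with $Q\ge n^4$ value queries is $\Theta(n+n^2/\log^2 Q)$. In polynomial time it is therefore $\Theta(n^2/\log^2 n)$. This polynomial-time lower bound is unconditional and holds on instances where three solutions suffice. It uses utilities and distances with polynomially many bits.

For fixed $\alpha_1\in(0,1]$ and $\alpha_2>2$, we compute in polynomial time an $(\alpha_1,\alpha_2)$-approximate frontier whose size is within a factor $\lceil \ln(2\alpha_2)/\ln(\alpha_2/2)\rceil$ of the minimum. Unless P = NP, no smaller constant is possible, even for unweighted coverage. Finally, the worst-case minimum size of a $(1,1+\varepsilon)$-approximate frontier is $(1+o(1))\,n\sqrt{\ln(1/\varepsilon)/(2\varepsilon)}$, when $\varepsilon\to0$ and this quantity is $o(n^2)$.

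## 1 Introduction

Team formation, recommendation and influence maximization all ask for a set of items with high submodular utility. Often the items should also be close to each other: experts must communicate, and recommended venues should lie in one area. The diameter of the set is a standard measure of this cost.

Vombatkere and Terzi [1] proposed to describe the tradeoff by an $(\alpha_1,\alpha_2)$-approximate Pareto frontier. This is a family that matches every solution up to a factor $\alpha_1$ in utility and $\alpha_2$ in cost. Their Proposition 5 states that metric balls give a $(1,2)$-approximate frontier of size $O(n^2)$. In their experiments these frontiers can exceed a thousand solutions. They therefore add a summarization procedure, which is a heuristic for the diameter cost.

In this paper, we ask how short the frontier can be if the guarantee is kept. The answer depends on whether the frontier only has to exist or also has to be found.

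- **Existence (Theorem 1).** For $(1,2)$, $n$ solutions suffice and can be necessary. For $(1,1+\varepsilon)$ with small $\varepsilon$, we find the order of the worst-case size, and its leading constant when $\varepsilon\to0$ and the size is $o(n^2)$.
- **Approximating the minimum size (Theorem 2).** For fixed $\alpha_1$ and $\alpha_2>2$, the best polynomial-time ratio is $\lceil\ln(2\alpha_2)/\ln(\alpha_2/2)\rceil$, unless P = NP. It equals 2 for $\alpha_2\ge8$ and 3 for $4\le\alpha_2<8$, and it diverges as $\alpha_2\downarrow2$. It does not depend on $\alpha_1$.
- **Queries versus size (Theorem 3).** For $(1,2)$, the best worst-case size with $Q\ge n^4$ value queries is $\Theta(n+n^2/\log^2Q)$. Thus polynomial time improves the bound of [1] by a factor of order $\log^2n$ and no more. Linear size takes $2^{\Theta(\sqrt n)}$ queries.
- **Slack in the cost (Theorem 4).** For $(1,2+2n^{-\gamma})$ with fixed $\gamma\in(0,2]$, the best worst-case size with polynomially many queries is $n^{1+\gamma/2\pm o(1)}$.

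All results concern general metrics. The lower bound in Theorem 2 uses ordinary skill coverage. The other lower bounds need $\alpha_1=1$, and they use utility values that may be exponentially close to each other.

## 2 Related Work

**Small Approximate Pareto Frontiers.** Papadimitriou and Yannakakis [2] showed that approximate frontiers of polynomial size exist for a fixed number of objectives. For two objectives, Vassilvitskii and Yannakakis [3] approximate the minimum size within a factor 3. Diakonikolas and Yannakakis [4] obtain a factor 2 from a stronger subroutine. Herzel et al. [5] obtain a factor 2 for frontiers that are exact in one objective. These factors are tight in their settings, which assume subroutines of arbitrarily high accuracy. Metric balls have only accuracy 2.

Our first algorithm adapts the greedy sweeps of [3–5], and our NP-hardness proof repeats a gadget at separated scales, as in [4]. The new point is the exact ratio, which no polynomial-time method can beat unless P = NP.

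**Cliques and Submodular Lower Bounds.** Sets of bounded diameter are cliques in a threshold graph, and our second algorithm uses standard clique branching [6]. Its branching rule makes the running time depend on the number of distances in a window, however dense the threshold graph is. Our hard instances pack many copies of the complement of a perfect matching, a classical graph with exponentially many maximal cliques. One packing uses the construction of Behrend and of Ruzsa and Szemerédi [7, 8]. Lemma 1 is a version of the observation of Chambers and Echenique [9] that supermodularity places no ordinal restriction on a strictly monotone function.

**Distances in Finite Metrics.** It is folklore that an $n$-point metric has $O(n)$ distance scales. This gives $O(n/\varepsilon)$ distinct distances up to factors of $1+\varepsilon$. Theorem 1 gives the sharp count, which we have not seen before.

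## 3 Preliminaries

Let $\mathcal V$ be a ground set of $n\ge2$ points. A *solution* is a subset of $\mathcal V$. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

**Submodular Utilities.** A *utility* is a non-negative, monotone, submodular function $f$ on $2^{\mathcal V}$, accessed by value queries. In a *coverage* utility, which is given explicitly, each point holds some skills. Then $f(S)$ is the number, or the total weight, of the skills held by $S$.

**Lemma 1.** *Let $\ell:2^{\mathcal V}\to\mathbb Z_{\ge0}$ be monotone. Then $f_\ell(S)=1-2^{-|S|-(n+1)\ell(S)}$ is a utility, and $f_\ell(S)\ge f_\ell(T)$ implies $\ell(S)\ge\ell(T)$.*

*Proof.* Adding a point multiplies $u=1-f_\ell>0$ by at most $1/2$. So $f_\ell$ is monotone. For distinct $a,b\notin S$,
$$u(S+a)+u(S+b)\le u(S)\le u(S)+u(S+a+b),$$
which gives submodularity. The last claim holds because $0\le|S|,|T|\le n$. ∎

**Diameter Cost.** A metric $d$ on $\mathcal V$ is given explicitly. The cost is $c(S)=\max_{u,v\in S}d(u,v)$, with $c(\emptyset)=0$. Points at distance zero can be merged, so we assume there are none. Let $B(v,r)=\{u:d(u,v)\le r\}$.

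A sequence of positive pairwise distances is *$\alpha$-separated* if each term is more than $\alpha$ times the previous one. Let $N(n,\alpha)$ be the greatest length of such a sequence in any $n$-point metric.

**Lemma 2 (folklore).** *$N(n,2)\le n-1$. Hence the positive distances lie in at most $n-1$ intervals of the form $[r,2r]$.*

*Proof.* Choose one pair for each term of a 2-separated sequence. These pairs form a forest, since the longest pair on a cycle would be longer than all the others together. For the second claim, choose the intervals greedily from the left. ∎

**Pareto Frontiers.** Fix $\alpha_1\in(0,1]$ and $\alpha_2\ge1$. A solution $S$ *covers* $T$ if
$$f(S)\ge\alpha_1f(T)\quad\text{and}\quad c(S)\le\alpha_2c(T).$$
An *$(\alpha_1,\alpha_2)$-frontier* is a family that covers every solution. This is equivalent to Definition 2 of [1], because every solution is weakly dominated by a Pareto-optimal one. In computational statements, fixed parameters are rational.

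## 4 The Min-Pareto-⟨f, Diameter⟩ Problem

### 4.1 Problem Definition

**Problem 1.** *Given $f$ and $d$, find an $(\alpha_1,\alpha_2)$-frontier with as few solutions as possible.*

We write OPT for the minimum size. An algorithm has *ratio* $\kappa$ if it always returns a frontier of size at most $\kappa\cdot\mathrm{OPT}$. A possibly randomized algorithm *guarantees size* $s$ if, on every $n$-point instance, it returns a frontier of size at most $s$ with probability at least $2/3$.

### 4.2 The Size of Optimal Frontiers

We first ignore computation. Let $s(n,\alpha)$ be the largest value of OPT for $(1,\alpha)$-frontiers over all $n$-point instances.

**Theorem 1.** *For $\alpha\ge1$, $s(n,\alpha)=N(n,\alpha)+1$. Moreover:*

*(a) $s(n,\alpha)=n$ for $\alpha\ge2$.*

*(b) Let $\sigma=\sqrt{\ln(1/\varepsilon)/(2\varepsilon)}$. For all sufficiently small $\varepsilon>0$ and all $n$, $s(n,1+\varepsilon)=\Theta(n\min\{n,\sigma\})$. If $\varepsilon\to0$ and $n/\sigma\to\infty$, then $s(n,1+\varepsilon)=(1+o(1))\,n\sigma$.*

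*Proof.* Let $r_1$ be the least positive distance, and let $r_{i+1}$ be the least distance above $\alpha r_i$. Take the best singleton and, for each $i$, the best solution of cost at most $\alpha r_i$. These form a frontier, so $s\le N+1$.

Conversely, take an $\alpha$-separated sequence $r_1,\dots,r_N$. Use the utility $f_\ell$ with $\ell(S)=|\{i:r_i\le c(S)\}|$. A solution that covers a pair at distance $r_i$ has $\ell\ge i$ by Lemma 1, and $\ell\le i$ because its cost is at most $\alpha r_i$. A solution that covers a singleton has $\ell=0$. Thus $s\ge N+1$.

Part (a) follows from Lemma 2 and the metric $d(i,j)=(2\alpha)^{\max\{i,j\}}$, $i\ne j$, on $[n]$.

For (b), put $\lambda=\ln(1+\varepsilon)$ and $L=\frac12\ln(1/\lambda)$, so that $\sqrt{L/\lambda}=(1+o(1))\sigma$.

*Lower bound.* Fix $\eta\in(0,1)$. Let $\beta=e^{\lambda(1+\lambda)}>1+\varepsilon$ and $k=\lfloor\sqrt{(1-\eta)L/\lambda}\rfloor$. For small $\varepsilon$,
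$$\beta^k-1=O(\sqrt{\lambda L})\le\lambda^{(1+\lambda)(1-\eta)/2}\le\beta^{-k^2}.$$
For $j<i$ in $[n]$, define
$$d(i,j)=\beta^{ki+\min\{i-j,k\}}.$$
If $h<j<i$, then $d(j,h)<d(i,j)\le d(i,h)$. The difference $d(i,h)-d(i,j)$ is zero when $i-j\ge k$. Otherwise it is at most
$$\beta^{ki}(\beta^k-1)\le\beta^{k(i-k)}\le d(j,h).$$
So $d$ is a metric.

The pairs with $i-j\le k$ have distinct integer exponents. Their number is $\sum_i\min\{i-1,k\}$, which is $\Omega(n\min\{n,k\})$ and at least $k(n-k)$. As $\eta$ is arbitrary, both lower bounds follow.

*Upper bound.* Since $N\le n^2$, it suffices to prove
$$N(n,1+\varepsilon)\le n(\sqrt L+O(1))/\sqrt\lambda.$$
Choose one pair, called an *edge*, for each term of a $(1+\varepsilon)$-separated sequence. For $A\ge1$,
$$\text{at most }1+(\ln A)/\lambda\text{ edges have length in any interval }[r,Ar].\tag{1}$$

Let $m=\lceil\lambda^{-1/2}\rceil$. We may assume $n>m$. Let $\rho_v$ be the distance from $v$ to its $m$-th nearest other point, and order the points by non-decreasing $\rho_v$. Write each edge as $uv$ with $u$ before $v$, and call $v$ its *owner*.

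Scan the points in order. Put $v$ in a set $Z$ if $B(v,\rho_v)$ is disjoint from the balls $B(z,\rho_z)$ already chosen. Then $|Z|\le n/m$, and every $v$ has a point $z(v)\in Z$ with $d(v,z(v))\le2\rho_v$.

Let $\theta=\sqrt\lambda/L$, so that $\ln(1/\theta)=L+\ln L$. We split the edges into four classes.

*Class 1: $d(u,v)<\rho_v$.* There are at most $nm=O(n/\sqrt\lambda)$ such edges.

*Class 2: $d(u,v)>8\rho_v$.* Here $d(z(u),z(v))$ differs from $d(u,v)$ by at most $4\rho_v<d(u,v)/2$. By Lemma 2 applied to $Z$, these edge lengths lie in at most $|Z|$ intervals $[2r/3,4r]$. By (1), there are $O(|Z|/\lambda)=O(n/\sqrt\lambda)$ such edges.

*Class 3: $\rho_v\le d(u,v)\le8\rho_v$ and $\rho_u<\theta\rho_v$.* List $Z$ in farthest-point order [10]: each $z_i$ maximizes the distance $\delta_i$ to $\{z_1,\dots,z_{i-1}\}$, and $\delta_1=\infty$. For every $r$, the points with $\delta_i>r$ are more than $r$ apart, and every point of $Z$ is within $r$ of one of them. Let
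$$q_v=|\{i:\theta\rho_v<\delta_i\le22\rho_v\}|.$$

Assign to each class-3 edge $uv$ a point $z_i$ with $\delta_i>\theta\rho_v$ and $d(z(u),z_i)\le\theta\rho_v$. Then $d(u,z_i)\le3\theta\rho_v$ and $d(v,z_i)\le11\rho_v$. For fixed $v$, at most one assigned point has $\delta_i>22\rho_v$, so at most $q_v+1$ points are assigned.

Edges of $v$ with the same assigned point have lengths at least $\rho_v$ that differ by at most $6\theta\rho_v$. By (1), there are at most $1+6\theta/\lambda$ of them. Hence the owners with $q_v\le L$ account for at most
$$n(L+1)(1+6\theta/\lambda)=O(n/\sqrt\lambda)$$
edges.

If $q_v>L$, each class-3 edge of $v$ has its length in more than $L$ of the intervals $[\delta_i/22,\,8\delta_i/\theta]$, $i\ge2$. By (1), each interval contains $O(L/\lambda)$ edge lengths. By double counting, these owners account for $O(|Z|/\lambda)=O(n/\sqrt\lambda)$ edges.

*Class 4: $\rho_v\le d(u,v)\le8\rho_v$ and $\rho_u\ge\theta\rho_v$.* Suppose $v$ owns $a_v$ such edges. Then the $a_v$ points immediately before $v$ all have radius in $[\theta\rho_v,\rho_v]$. The class-4 edges owned by these points and by $v$ have lengths in $[\theta\rho_v,8\rho_v]$. By (1), there are at most $W=1+\ln(8/\theta)/\lambda$ of them.

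Now delete points from the end of the order. If the last point $v$ has $a_v\le\sqrt W$, delete it alone. Otherwise delete it together with its $a_v$ immediate predecessors. Each deleted group owns at most $\sqrt W$ class-4 edges per point. So class 4 has at most $n\sqrt W=n(\sqrt L+O(1))/\sqrt\lambda$ edges. ∎

## 5 Computing Small Approximate Pareto Frontiers

The frontiers of Theorem 1 consist of exact optima under a diameter bound, and finding these includes the maximum clique problem. We give two algorithms that avoid this step.

### 5.1 Algorithm for Approximating the Minimum Size

Let $b(r)=\max_vf(B(v,r))$. This non-decreasing step function can be computed with $n^2$ queries. A ball of radius $r$ has cost at most $2r$, and every solution $T$ satisfies $f(T)\le b(c(T))$. The algorithm `BallSweep` repeatedly moves to the first cost that it cannot yet certify as covered.

**Algorithm 1** `BallSweep`$(f,d,\alpha_1,\alpha_2)$

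1. Set $x_1=0$ and $i=1$.
2. Let $S_i$ be a ball of radius $\alpha_2x_i/2$ with maximum utility.
3. If no $r$ has $\alpha_1b(r)>f(S_i)$, return $S_1,\dots,S_i$.
4. Let $x_{i+1}$ be the least such $r$, increase $i$, and go to step 2.

**Proposition 1.** *For $\alpha_2\ge2$, `BallSweep` returns in polynomial time an $(\alpha_1,\alpha_2)$-frontier of size at most $1+N(n,\alpha_2/2)$. For $\alpha_2>2$ it has ratio*
$$\kappa(\alpha_2)=\left\lceil\frac{\ln(2\alpha_2)}{\ln(\alpha_2/2)}\right\rceil.$$

*Proof.* Each $x_{i+1}$ is a pairwise distance, and $x_{i+1}>\alpha_2x_i/2$. This bounds the size and the running time. Given $T$, take the last $i$ with $x_i\le c(T)$. Then $\alpha_1f(T)\le\alpha_1b(c(T))\le f(S_i)$ and $c(S_i)\le\alpha_2x_i$, so $S_i$ covers $T$.

For the ratio, write $\kappa=\kappa(\alpha_2)$, and let $T_i$ be a best ball of radius $x_i$. Suppose $S$ covers $T_i$, and let $j\ge i+\kappa$. Then
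$$c(S)\le2\alpha_2x_i\le(\alpha_2/2)^\kappa x_i\le\alpha_2x_{j-1}/2.$$
Hence $f(S)\le f(S_{j-1})<\alpha_1f(T_j)$, and $S$ does not cover $T_j$. So every solution covers at most $\kappa$ of the sets $T_i$. ∎

### 5.2 Algorithm for Subquadratic (1,2)-Frontiers

At $(1,2)$, balls leave no slack, and `BallSweep` may use a separate solution for each distance. To do better, we serve a whole *window* $[r,r']$ of costs, where $r'\le2r$, with one solution. That solution must have cost at most $2r$ and must be as valuable as every solution of cost at most $r'$.

Call a pair *critical* if its distance lies in $(r,r']$. Suppose $d(a,b)>2r$ and $v$ is within $r'$ of both $a$ and $b$. By the triangle inequality, $va$ or $vb$ is critical. Thus a window with few critical pairs allows little branching.

**Algorithm 2** `WindowBranch`$(f,d,t)$

1. Output the best singleton.
2. Let $r$ be the least positive distance outside all earlier windows, and stop if there is none. Let $r'$ be the largest distance in $[r,2r]$ for which at most $t^2$ pairs are critical.
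3. Grow a tree with root $(I,U)=(\emptyset,\mathcal V)$. A node with $c(U)\le2r$ is a leaf. At any other node:
   - Choose $a,b\in U$ with $d(a,b)>2r$, named so that $a$ forms at least as many critical pairs with $I$ as $b$ does.
   - Create the children $(I,\,U-a)$ and $(I+a,\,U\cap B(a,r'))$.
4. Output the leaf set $U$ of maximum utility, and go to step 2.

**Proposition 2.** *For every integer $t\ge1$, `WindowBranch` returns a $(1,2)$-frontier of size at most $n+n^2/(2t^2)$. It uses at most $n^32^{18t}$ queries, and its running time is $2^{18t}$ times a polynomial in the input size.*

*Proof.* *Correctness.* At every node, $I\subseteq U$, and each point of $I$ is within $r'$ of each point of $U$. Since $r'\le2r$, the points $a,b$ lie outside $I$. Both children keep the invariant. The first removes $a$ from $U$ and the second removes $b$, so the depth is at most $n$.

Let $c(T)\in[r,r']$. Follow the second child when $a\in T$, and the first child otherwise. This keeps $T\subseteq U$. So some leaf contains $T$, and the output for this window covers $T$. The best singleton covers all solutions of cost zero.

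*Size.* Let $r_1<r_2<\cdots$ be the left ends of the windows. At each step, either $r_{i+1}>2r_i$, or more than $t^2$ pairs have distance in $(r_i,r_{i+1}]$. By Lemma 2, the first case occurs at most $n-2$ times. The second occurs at most $n^2/(2t^2)$ times. Adding the first window and the singleton gives the bound.

*Number of leaves.* Distinct leaves have distinct sets $I$: where their paths split, one includes $a$ and the other discards it permanently. We count the possible sets $I$.

Write $I=\{a_0,a_1,\dots\}$ in order of insertion. By the observation before the algorithm, $a_i$ is in at least $i/2$ critical pairs. Rank all points by decreasing number of critical pairs. A point of rank $x$ is in at most $2t^2/x$ of them. Therefore $I-a_0$ has at most $4t^2/x$ points of rank greater than $x$.

There are at most $2^{2t}$ ways to choose the points of rank at most $2t$. For $h\ge1$, the set $I-a_0$ contains at most $y=4t/2^h$ of the $M=2^ht$ ranks in $(2^ht,2^{h+1}t]$. Since $0<y\le M$, the number of choices for these is at most
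$$\sum_{j\le y}\binom Mj\le(eM/y)^y\le4^{hy}=2^{8th/2^h}.$$
Because $\sum_{h\ge1}h/2^h=2$, there are at most $2^{18t}$ choices for $I-a_0$. Each window thus has at most $(n+1)2^{18t}$ leaves. There are at most $\binom n2$ windows, and step 1 uses $n$ queries. ∎

With $t=\lceil\log n\rceil$, the algorithm runs in polynomial time and returns $O(n^2/\log^2n)$ solutions. With $t=\lceil\sqrt n\rceil$, it returns at most $3n/2$ solutions. We have not optimized the constant 18.

## 6 Lower Bounds

### 6.1 Lower Bound for Approximating the Minimum Size

We use the following consequence of the PCP theorem and the FGLSS reduction [11–13]. For every $\eta>0$, there is a polynomial-time map from 3-CNF formulas to graphs partitioned into $k$ non-empty independent sets, called *colors*. A satisfiable formula gives a graph with a $k$-clique. An unsatisfiable formula gives a graph whose cliques have at most $\eta k$ vertices.

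An algorithm faces two difficulties. It must cover cliques that it cannot rule out, and it cannot use cliques that it cannot find. To exploit both, our reduction takes two formulas.

**Theorem 2.** *Fix $\alpha_1\in(0,1]$ and assume P ≠ NP. For fixed $\alpha_2>2$, the smallest constant ratio achievable for Problem 1 in deterministic polynomial time is $\kappa(\alpha_2)$. For $\alpha_2=2$, no constant ratio is achievable. Both lower bounds hold for unweighted coverage utilities.*

*Proof.* Proposition 1 gives the upper bound. Let $\kappa=\kappa(\alpha_2)$ if $\alpha_2>2$, and let $\kappa\ge2$ be any integer if $\alpha_2=2$. In both cases $(\alpha_2/2)^{\kappa-1}<2\alpha_2$. Choose a rational $\beta>\alpha_2/2$ with $\beta^{\kappa-1}\le2\alpha_2$.

Suppose an algorithm has ratio $\kappa-\delta$ for some $\delta>0$. Fix an integer $g$ with $(\kappa-\delta)(g+2)<g\kappa$. Put $M=g\kappa$, fix an integer $w>1/\alpha_1$, and let $\eta=\alpha_1w^{-M}$. Given formulas $\varphi,\varphi'$, build their graphs $G,G'$, which have $k,k'$ colors.

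*The instance.* There are components $X_1,\dots,X_M$ and one further component consisting of a single point. Call $i$ *special* if $\kappa$ divides $i$, and *ordinary* otherwise. The component $X_i$ is a copy of $G'$ if $i$ is special, and of $G$ if $i$ is ordinary.

Let $r_1=1$. Set $r_{i+1}=\beta r_i$ for ordinary $i$ and $r_{i+1}=2\alpha_2r_i$ for special $i$. Inside $X_i$, adjacent points have distance $r_i$, and other pairs have distance $2r_i$. Points in different components have distance $3\alpha_2r_M$. This is a metric.

Measure utility in units of $kk'$ skills. The single point holds one unit of private skills. Component $X_i$ has $w^i$ units of private skills, divided equally among its colors. Each vertex holds all skills of its color.

*Case 1: only $\varphi'$ is satisfiable.* Take the best singleton, the set $\mathcal V$, and a $k'$-clique in each special component. These cover every solution:

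- The best singleton covers all solutions of cost zero. It also covers the cliques of ordinary components, whose utility is at most $\eta w^M\le1$.
- The set $\mathcal V$ covers all solutions that meet two components.
- The chosen clique of a special component covers every subset of that component with positive cost.
- A non-clique in an ordinary $X_i$ has cost $2r_i$. The clique in the next special component has larger utility and cost at most $\beta^{\kappa-1}r_i\le2\alpha_2r_i$, so it covers the non-clique.

Thus $\mathrm{OPT}\le g+2$, and the algorithm returns fewer than $M$ solutions.

*Case 2: only $\varphi$ is satisfiable.* Let $T_i$ be a $k$-clique of $X_i$ for ordinary $i$, and let $T_i=X_i$ for special $i$. Let $S_i$ be a returned solution that covers $T_i$.

The cost of $S_i$ is less than $3\alpha_2r_M$, so it lies in one component. Its utility is at least $\alpha_1w^i>w^{i-1}$, so that component is some $X_j$ with $j\ge i$.

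If $j>i$, then $c(S_i)<2r_{i+1}\le2r_j$, so $S_i$ is a clique. Its utility exceeds $\eta w^j$. Since $\varphi'$ is unsatisfiable, $S_i$ is then a clique of more than $\eta k$ vertices in a copy of $G$. If this happens for no $i$, the sets $S_1,\dots,S_M$ are distinct.

*Deciding satisfiability.* Select $\varphi$ if the output has at least $M$ solutions or includes a clique of more than $\eta k$ vertices in a copy of $G$. Otherwise select $\varphi'$. By the two cases, the selected formula is satisfiable whenever at least one of the two is.

We finish with Selman's argument [14]. Given a formula, apply the rule to its two restrictions on one variable, keep the selected one, and repeat. This finds a satisfying assignment whenever one exists, so P = NP. ∎

### 6.2 Lower Bound for (1,2)-Frontiers

A *block* is a set of $2t$ points divided into $t$ *antipodal pairs*. A *transversal* of a block contains one point of each pair. Different blocks may overlap.

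**Lemma 3.** *Suppose a metric has blocks $O_1,\dots,O_K$, and there are numbers $r_1,\dots,r_K$ such that:*

1. *every transversal of $O_i$ has cost at most $r_i$;*
2. *for $j>i$, every antipodal pair of $O_j$ has distance greater than $\alpha_2r_i$.*

*Then for every algorithm with at most $Q$ queries, there is a utility on which it returns a $(1,\alpha_2)$-frontier of size less than $K$ with probability at most $(Q+K)K2^{-t}$.*

*Proof.* Choose a uniformly random transversal $H_i$ of each block. Let $\ell_0(S)$ be the largest $i$ such that $S$ contains an antipodal pair of $O_i$. Let $\ell(S)$ be the largest $i$ such that $S$ contains such a pair or contains $H_i$. Each is zero if there is no such $i$. Both functions are monotone, and we use the utility $f_\ell$.

Call $S$ *lucky* if $S\cap O_i=H_i$ for some $i$. A fixed set is lucky with probability at most $K2^{-t}$. If $S$ is not lucky, then $\ell(S)=\ell_0(S)$, because a proper superset of $H_i$ inside $O_i$ contains an antipodal pair.

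Fix the algorithm's random bits and run it on $f_{\ell_0}$. Consider its queries, together with its output sets if there are fewer than $K$ of them. These sets do not depend on the $H_i$. With probability at least $1-(Q+K)K2^{-t}$, none of them is lucky. In that event the run on $f_\ell$ is identical.

Suppose a set $S$ that is not lucky covers $H_i$. Then $\ell_0(S)=\ell(S)\ge i$ by Lemma 1. Also $c(S)\le\alpha_2r_i$, so $\ell_0(S)\le i$. Hence fewer than $K$ such sets cannot cover all the $H_i$. Averaging over the random bits and the $H_i$ proves the lemma. ∎

We now need $\Omega(n^2/t^2)$ blocks in one metric. The triangle inequality is the obstacle, since short distances from earlier blocks can force the antipodal pairs of later blocks together. The following construction avoids this.

**The Grid Metric.** Let $p=\lfloor n/(2t)\rfloor\ge1$ and $K=p^2$. Take disjoint clusters $C_1,\dots,C_p,D_1,\dots,D_p$, each with $t$ numbered points. For $i=(j-1)p+k$, let $O_i=C_j\cup D_k$, where equally numbered points are antipodal. Put $x_i=3^{i-K-1}$, and define the distances as follows.

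| Pair | Distance |
|---|---|
| Inside one cluster | $1$ |
| Between the two clusters of $O_i$, not antipodal | $1+x_i$ |
| Antipodal in $O_i$ | $2+x_i$ |
| Any other pair | $2$ |

All distances are at least 1, so only an antipodal pair could violate the triangle inequality. Consider such a pair in $O_i$. A path through a third point of $O_i$ has length exactly $2+x_i$. A path through any other point has a step of length 2, so its length is at least 3. Thus we have a metric.

With $r_i=1+x_i$, Lemma 3 applies for $\alpha_2=2$, because $2+x_j\ge2+3x_i>2r_i$ whenever $j>i$.

**Theorem 3.** *For all sufficiently large $n$ and all $Q\ge n^4$, the smallest size of a $(1,2)$-frontier that can be guaranteed with $Q$ value queries is*
$$\Theta\!\left(n+\frac{n^2}{\log^2Q}\right).$$
*The upper bound is deterministic. The lower bound allows randomization and unlimited computation, and its second term holds on instances with $\mathrm{OPT}\le3$.*

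*Proof.* For the upper bound, use Proposition 2 with $t=\lfloor(\log Q)/72\rfloor$. Then $n^32^{18t}\le Q^{3/4}Q^{1/4}=Q$.

Theorem 1(a) gives the lower bound $n$. For the second term, let $t=\lceil3\log Q\rceil$. If $2t>n$, that term is $O(1)$. Otherwise the grid metric has $K\ge n^2/(16t^2)$ blocks. Since $K\le n^2\le\sqrt Q$, Lemma 3 bounds the probability of returning a frontier of size less than $K$ by $2Q^{-3/2}$.

All positive distances of the grid metric lie in $[1,3]$. So the best singleton, the best solution of cost at most 2, and $\mathcal V$ form a $(1,2)$-frontier. ∎

The same metric gives a bound for explicit utilities. We use the Exponential Time Hypothesis (ETH) [15]: for some $\gamma_0>0$, 3-SAT on $t$ variables cannot be solved in time $O(2^{\gamma_0t})$.

**Proposition 3.** *Under ETH, no deterministic polynomial-time algorithm always returns a $(1,2)$-frontier of size $o(n^2/\log^2n)$, even for weighted coverage utilities with weights written in binary.*

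*Proof.* Take a 3-CNF formula with variables $y_1,\dots,y_t$ and $\mu=O(t^3)$ clauses. In the grid metric, label point $a$ of each $C$-cluster by $y_a$, and point $a$ of each $D$-cluster by $\neg y_a$. For $i=(j-1)p+k$, let
$$R_i=C_j\cup\bigcup_{k'\ge k}D_{k'},\qquad R_i'=\bigcup_{j'>j}C_{j'}\cup\bigcup_{k'}D_{k'}.$$
A block lies inside $R_i$ or inside $R_i'$ exactly when its index is at least $i$.

For each $i$ and each ordered pair $(A,A')$ of clauses, create a skill of index $i$ and weight $(\mu^2+1)^{K-i}$. It is held by the points of $R_i$ whose label occurs in $A$, and by the points of $R_i'$ whose label occurs in $A'$. A set $S$ holds all skills of index $i$ exactly when the labels of one of $S\cap R_i$ and $S\cap R_i'$ meet every clause.

Suppose the formula is satisfiable. Let $H_i$ be the transversal of $O_i$ given by a satisfying assignment. It holds all skills of index at most $i$. The skills of larger index together weigh less than one skill of index $i$. So any $S$ that covers $H_i$ holds all skills of index $i$, and one of its two intersections meets every clause.

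If the labels of that intersection are consistent, they give a satisfying assignment. Otherwise $\ell_0(S)\ge i$, with $\ell_0$ as in Lemma 3, and the cost bound forces $\ell_0(S)=i$. Consequently, any frontier of size less than $K$ reveals a satisfying assignment.

Fix $\gamma>0$ and take $n=\lceil2^{\gamma t}\rceil$, so that $K=\Theta(\gamma^2n^2/\log^2n)$. For large $t$, the assumed algorithm returns fewer than $K$ solutions. It therefore decides 3-SAT in time $2^{O(\gamma t)}$, where the constant in the exponent is independent of $\gamma$. This contradicts ETH. ∎

### 6.3 Lower Bound with Slack in the Cost

The grid metric uses exponentially small differences between distances. A different packing of blocks tolerates polynomially small slack, and it shows that `BallSweep` has the optimal exponent in that range.

**Theorem 4.** *Fix $\gamma\in(0,2]$ and let $\varepsilon=n^{-\gamma}$. A $(1,2+2\varepsilon)$-frontier of size $O(n^{1+\gamma/2}\sqrt{\log n})$ can be computed in polynomial time. For every fixed $\delta>0$ and all large $n$, no algorithm with polynomially many queries guarantees size $n^{1+\gamma/2-\delta}$.*

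*Proof.* The upper bound follows from Proposition 1 and Theorem 1(b).

For the lower bound, let $t=\lceil\log^2n\rceil$ and $n_0=\lfloor n^{\gamma/2}\rfloor$. Fix an integer $D>2+2/\delta$. Let $R$ be the largest integer with $2t((2t+1)R)^D\le n_0$, so that $R^D=n_0^{1-o(1)}$.

Following [7, 8], use the pigeonhole principle to choose a set $\Sigma\subseteq[R]^D$ of at least $R^{D-2}/D$ vectors of equal Euclidean norm. On the point set $[2t]\times[(2t+1)R]^D$, take the blocks
$$\{(j,x+jq):j\in[2t]\},\qquad x\in[R]^D,\ q\in\Sigma.$$
Their number is at least $n_0^{2-2/D-o(1)}$ and at most $R^{2D}\le1/(4\varepsilon)$.

Two points lie in at most one block. Moreover, if each two of three points share a block, then all three lie in one block. Indeed, their first coordinates $j_1<j_2<j_3$ and the directions of the three blocks satisfy
$$(j_2-j_1)q+(j_3-j_2)q'=(j_3-j_1)q''.$$
Since the norms are equal, strict convexity gives $q=q'=q''$. Blocks with a common point and a common direction coincide.

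Number the blocks, and divide each into antipodal pairs arbitrarily. Let $r_i=1+2\varepsilon i\le3/2$. In block $i$, antipodal pairs have distance $2r_i$, and other pairs have distance $r_i$. Pairs in no block have distance 2.

Again only antipodal pairs need checking. A path through a third point of the same block has length $2r_i$. A path through any other point uses a pair that lies in no block, so its length is at least 3. Thus we have a metric.

Take $\lfloor n/n_0\rfloor$ disjoint copies, and scale copy $h$ by $2^h$. Add points to reach a total of $n$, and give all remaining pairs distance $2^{n+2}$. Order the blocks by their scaled values $r_i$. For large $n$, consecutive values have ratio greater than $1+\varepsilon$. So Lemma 3 applies with $\alpha_2=2+2\varepsilon$ and
$$n^2\ge K\ge\lfloor n/n_0\rfloor\,n_0^{2-2/D-o(1)}=n^{1+\gamma/2-\gamma/D-o(1)}.$$
Here $\gamma/D<\delta$, and $(Q+K)K2^{-t}\to0$ for polynomial $Q$. ∎

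*Discussion.* For $\gamma=2$ there is only one copy. It needs no scaling, and the extra points can be placed at distance 2. Multiplying by $n^2$ then makes all distances integers of size at most $3n^2$. So with polynomially many queries, $(1,2)$-frontiers need $n^{2-o(1)}$ solutions even for such distances.

## 7 Conclusion

We determined how far the quadratic frontier of [1] can be shortened. At $(1,2)$, a frontier of linear size exists, but the best size achievable in polynomial time is $\Theta(n^2/\log^2n)$. For fixed $\alpha_2>2$, a simple sweep over balls has the best polynomial-time ratio to the minimum size, unless P = NP.

Our nearly quadratic lower bounds use utilities with exponentially fine values. It remains open whether they hold for unweighted coverage, and what the corresponding bounds are in Euclidean metrics.
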